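# Synchronization on Riemannian Manifolds: Coordination of Identical Blind Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when blind agents can be synchronized even though they are identical. Each agent carries a parallel frame on a complete connected Riemannian manifold $M$ of dimension $n\ge2$. It receives only the synchronization cost, and it applies in its own frame the same input as every other agent. We prove two criteria for the synchronization of arbitrarily many agents from almost all initial positions and frames. If $M$ is real analytic with positive injectivity radius, asymptotic synchronization is possible if and only if the universal cover has no nonconstant solution of $\operatorname{Hess}f=-\kappa fg$ for any real $\kappa$. If $M$ is smooth and compact, synchronization to every prescribed accuracy is possible if and only if $M$ does not have constant positive curvature. In both cases a deterministic memoryless relay law suffices, with a sufficiently large gain in the first case. We apply the criteria to rigid body metrics on $SO(3)$ and $SE(3)$.

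## I. Introduction

Agents on a manifold are usually synchronized by descending a disagreement cost [2]. This requires each agent to observe its neighbors, and it can fail because the cost has local minima [3]. Taringoo [1] removed the first requirement. His agents are *blind*: they receive only the value of the cost, and they probe it with geodesic dithers or their Lie group analogues. On a connected Lie group, agents that start close to synchrony ultimately remain in a small neighborhood of it.

These agents are not identical, since each must be assigned dither frequencies that no other agent uses. Later extremum seeking methods give exact convergence [4] or global practical convergence [5], [6], but they too excite every input channel separately. Broadcast control [7] uses identical controllers and supplies each agent with private random numbers.

In this paper all agents use one deterministic law and one dither. Since they also receive the same signal, they apply the same input at all times, and $n$ inputs have to control $nm$ position coordinates. In Euclidean space and on the round sphere, linear conservation laws prevent synchronization of $n+2$ or more agents. We show that such behavior is exceptional. The following statements concern arbitrarily many agents and almost all initial positions and frames, in dimension $n\ge2$.

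* On a smooth compact connected manifold, every accuracy can be reached unless the curvature is constant and positive (Theorem 3).
* On a complete connected analytic manifold with positive injectivity radius, the cost can be driven to zero unless the universal cover has a nonconstant solution of Obata's equation (Theorem 4). For a Lie group with a left invariant metric, the exceptions are the metrics of constant curvature and those with a local Euclidean factor.

In the exceptional cases no common input works for $m\ge n+2$, even one computed with full knowledge of the state. In the other cases the laws use neither the metric nor the graph, apart from a lower bound on one gain. The laws are discontinuous and search exhaustively, and we obtain no convergence rate.

Earlier work on a common input breaks the symmetry through unequal physical parameters [8], obstacles [9] or, for two robots in the plane, attributes such as unequal compasses [10]. Agrachev and Sarychev [11] proved that finite ensembles of points are controllable for generic vector fields. Our fields obey the Riemannian structure equations and are not generic. For two agents, our system describes $M$ rolling on itself. The controllability criteria for rolling in [12]–[15] concern two manifolds, and in arbitrary dimension they either are sufficient conditions or assume that one manifold is a space form. We use the space form results as stated in Theorem 1. The main new step reduces the problem for any number of agents to them, through a rigidity property of the curvature tensor (Lemma 3). The use of compact operators follows the classical theory of weak mixing [18].

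Section II fixes notation and formulates the problem. Section III describes the obstruction. Section IV gives the algorithms and proves that there is no other obstruction. Sections V and VI treat $SO(3)$ and $SE(3)$.

## II. Preliminaries and problem formulation

Throughout, $(M,g)$ is a smooth, complete, connected Riemannian manifold without boundary, of dimension $n\ge2$. Its distance, curvature tensor, injectivity radius and universal cover are $d$, $R$, $i(M)$ and $\tilde M$. We write $(v\wedge w)y=\langle w,y\rangle v-\langle v,y\rangle w$.

### A. Dynamical systems on the frame bundle

**Definition 1** ([16]). The frame bundle $\pi:P\to M$ consists of the linear isometries $p:\mathbb R^n\to T_xM$. We put $P_x=\pi^{-1}(x)$ and $P_U=\pi^{-1}(U)$. For $v\in\mathbb R^n$, $B(v)$ is the horizontal vector field with $d\pi(B(v)_p)=pv$. For $\xi\in\mathfrak{so}(n)$, $V(\xi)$ is the vertical field generating $p\mapsto pe^{t\xi}$.

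Define $\mathcal R_p:\mathfrak{so}(n)\to\mathfrak{so}(n)$ by $\mathcal R_p(v\wedge w)=p^{-1}R(pv,pw)p$. This operator is symmetric. Define the vertical fields $C(\xi)_p=V(\mathcal R_p\xi)_p$. The structure equations are
$$[V(\xi),V(\eta)]=V([\xi,\eta]),\quad [V(\xi),B(v)]=B(\xi v),\quad [B(v),B(w)]=-C(v\wedge w).\tag{1}$$

We give $P$ the product of the Riemannian volume and the Haar probability measure on the fibers. "Almost every" refers to this measure and its powers. The fields $B$, $V$ and $C$ are complete and divergence free. In particular the flow of $C(\xi)$ preserves the Haar measure of each fiber. The action of $O(n)$ permutes the fields $B(v)$, and it also permutes the fields $C(\xi)$.

### B. Obata functions and holonomy

**Definition 2.** An *Obata function* is a nonconstant smooth function $f$ with $\operatorname{Hess}f=-\kappa fg$ for some constant $\kappa\in\mathbb R$.

Such a function satisfies
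$$f''=-\kappa f\ \text{ along unit speed geodesics},\qquad |\nabla f|^2+\kappa f^2=\text{const}.\tag{2}$$
Its critical points are nondegenerate, because $\nabla f=0$ and $\kappa f=0$ at one point would make $f$ constant by (2).

**Definition 3** ([13]). For $\kappa\in\mathbb R$, the *rolling connection* on $TM\oplus\mathbb R$ is
$$\nabla^\kappa_X(Y,s)=\big(\nabla_XY+sX,\ Xs-\kappa g(X,Y)\big).$$
For a connected open set $U\ni x$, let $\mathfrak h_\kappa(U,x)$ be the holonomy algebra of its restriction to $U$. Put $H_\kappa(U,x)=\mathfrak h_\kappa(U,x)(0,1)$, regarded as a subspace of $T_xM$.

The curvature of $\nabla^\kappa$ on $X,X'$ maps $(Y,s)$ to $((R(X,X')-\kappa X\wedge X')Y,0)$.

**Theorem 1** ([13], [14], [16]). *Suppose that $H_\kappa(M,x)\ne T_xM$ for some $x$, and scale the metric so that $\kappa\in\{1,0,-1\}$.*

1. *If $\kappa=1$, then $\tilde M$ is the unit sphere.*
2. *If $\kappa=0$, then $\tilde M$ is a Riemannian product $\mathbb R\times M_1$.*
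3. *If $\kappa=-1$, then $\tilde M$ is a warped product $\mathbb R\times_{e^{-s}}M_1$ or $\mathbb H^k\times_{\cosh r}M_1$, where $1\le k\le n$ and $r$ is the distance from a point of $\mathbb H^k$.*

The first statement is from [13]; see also [15, Theorem 2.4]. The second follows from the de Rham decomposition and [16, Ch. IV, Corollary 7.4]. The third is [14, Theorem 4.1 and Corollary 4.2].

In every case $\tilde M$ has an Obata function. One can take, respectively, a linear coordinate on the sphere, the coordinate of $\mathbb R$, the function $e^{-s}$, or a spacelike coordinate of the hyperboloid $\mathbb H^k$ that vanishes at $r=0$.

**Theorem 2** ([16, Ch. II, §§8, 10], [19, Ch. 5]).

1. *The holonomy algebra of a connection is spanned by the parallel translates of its curvature values. For an analytic connection it does not change under restriction to a connected open set.*
2. *Each orbit of a family of complete analytic vector fields is an immersed submanifold on which the family is bracket generating. Any two points of a connected open subset of the orbit are joined within that subset by finitely many arcs of these fields.*

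### C. Identical blind agents

There are $m\ge2$ agents. Agent $j$ has a frame $p_j\in P$ and a position $x_j=\pi(p_j)$. It measures its velocity in this frame and carries the frame without turning it. Identical deterministic controllers with the same clock, initialization and measurement produce the same input $u(t)\in\mathbb R^n$. Hence
$$\dot p_j=B(u(t))_{p_j},\qquad j=1,\dots,m.\tag{3}$$
Inputs are locally integrable. Holding $u=v$ for one unit of time moves agent $j$ to $\exp_{x_j}(p_jv)$, which is a geodesic dither in the sense of [1].

We write $\mathbf p=(p_1,\dots,p_m)$, $\mathbf x=(x_1,\dots,x_m)$ and $\delta(\mathbf x)=\max_{i,j}d(x_i,x_j)$. For a vector field $Z$ on $P$, the symbol $\mathbf Z$ denotes the field $(Z,\dots,Z)$ on a power of $P$.

**Assumption 1.** The cost $J:M^m\to\mathbb R$ is locally Lipschitz, and $\alpha\delta^2\le J\le\beta\delta^2$ for some constants $\beta\ge\alpha>0$.

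The cost $J=\frac12\sum_{(i,j)\in\mathcal E}d^2(x_i,x_j)$ of [1] satisfies this assumption for every connected graph, with
$$\alpha=\frac1{2(m-1)},\qquad\beta=\frac{m(m-1)}4.\tag{4}$$
The lower bound is the Cauchy–Schwarz inequality along a path of the graph.

We look for a law $u=u(t,J)$ that synchronizes (3) from almost every initial state. One cannot ask for every initial state, since two frames related by an isometry of $M$ remain related by it.

## III. Obstructions to synchronization on Riemannian manifolds and Lie groups

**Proposition 1.** *Suppose that $\tilde M$ has an Obata function and $m\ge n+2$. The following hold for almost every initial state.*

1. *If $i(M)>0$, no input gives $\delta(\mathbf x(t))\to0$.*
2. *If $M$ has finite fundamental group, $\delta(\mathbf x(t))$ has a positive lower bound over all inputs and all times.*

*Proof.* First let $M=\tilde M$, and let $f$ be the Obata function. Put $z(p)=(p^{-1}\nabla f,f(\pi p))\in\mathbb R^n\times\mathbb R$. Along (3), $z=(y,s)$ satisfies
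$$\dot y=-\kappa su,\qquad \dot s=\langle y,u\rangle .$$
This linear equation is the same for all agents. Therefore
$$f(x_j(t))=\langle\ell(t),z(p_j(0))\rangle,\tag{5}$$
where $\ell(t)=(\ell',\ell_0)$ is the value at time $0$ of the adjoint solution that equals $(0,1)$ at time $t$. The adjoint equation preserves $\kappa|\ell'|^2+\ell_0^2$. Thus $|\ell(t)|^2\ge1/\max\{1,|\kappa|\}$.

The preimage under $z$ of any affine hyperplane is null. Indeed, $\nabla f\ne0$ almost everywhere. If the equation of the hyperplane involves $y$, it defines a null subset of every fiber on which $\nabla f\neq0$. Otherwise it defines a level set of $f$. By Fubini's theorem, the points $z(p_j(0))$ affinely span $\mathbb R^{n+1}$ for almost every initial state.

Fix such a state. The constants $\gamma_i$ below do not depend on the input or on time. By (5),
$$|\ell(t)|\le\gamma_1\max_j|f(x_j(t))-f(x_1(t))|.$$
If $\delta=\delta(\mathbf x(t))\le1$, then (2), (5) and the lower bound on $|\ell(t)|$ give
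$$|f(x_j)-f(x_1)|\le\gamma_2\delta\,(1+|f(x_1)|)\le\gamma_3\delta\,|\ell(t)|.$$
Hence $\delta\ge\min\{1,1/(\gamma_1\gamma_3)\}$ for all inputs and times.

Now let $M$ be arbitrary. A state has countably many lifts to $\tilde M$, and for almost every state each lift has a bound of this kind. Suppose that $i(M)>0$ and $\delta\to0$. For large $t$ we can write $x_j(t)=\exp_{x_1(t)}w_j(t)$ with $w_j$ continuous and tending to zero. Lifting these short geodesics, and then lifting the trajectories back to time $0$, gives a lifted solution whose diameter tends to zero. This contradiction proves the first statement.

At any given time the positions have lifts of diameter at most $2\delta$. If the fundamental group is finite, these come from one of finitely many lifted initial states. This proves the second statement. ∎

The obstruction has a simple description on compact manifolds and on Lie groups.

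**Lemma 1.** *Let $M$ be compact, or a Lie group with a left invariant metric. Then $\tilde M$ has an Obata function if and only if it has constant curvature or is a Riemannian product $\mathbb R\times M_1$.*

*Proof.* These spaces have Obata functions, as noted after Theorem 1. Conversely, let $f$ be one. If $\kappa>0$, then $\tilde M$ is a round sphere by Obata's theorem [17]. If $\kappa=0$, then $\nabla f$ is parallel and a line splits off.

Let $\kappa<0$ and $T(X,Y)=R(X,Y)-\kappa X\wedge Y$. The Ricci identity gives $T(X,Y)\nabla f=0$, so $T(\nabla f,Y)=0$. Differentiating gives $(\nabla_XT)(\nabla f,Y)=\kappa fT(X,Y)$. The second Bianchi identity then yields $\nabla_{\nabla f}T=2\kappa fT$.

Suppose $T\not\equiv0$. The isometry group of $\tilde M$ is cocompact, so $|T|$ attains its maximum, and every point lies within a fixed distance of a maximum point. At the maximum points $f=0$. By (2), $f$ is bounded. But a nonconstant solution of $f''=-\kappa f$ on $\mathbb R$ is unbounded. Hence $T=0$. ∎

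## IV. Extremum seeking algorithm with a common dither

A *word* is a nonempty finite sequence $\sigma=(v_1,\dots,v_k)$ in the closed unit ball of $\mathbb R^n$. It is *rational* if its entries lie in $\mathbb Q^n$. Applying each entry in turn for one unit of time defines a measure preserving diffeomorphism $\Phi_\sigma$ of $P^m$.

Fix a sequence $(\sigma_i,c_i)$ in which every pair consisting of a rational word and an integer power of $2$ occurs infinitely often. Divide time into consecutive slots. If $\sigma_i=(v_1,\dots,v_k)$, then slot $i$ has length $2k$. During this slot $c(t)=c_i$, and the dither $v(t)$ takes the values $v_1,\dots,v_k,-v_k,\dots,-v_1$ for one unit of time each.

The first law has a tolerance $\varepsilon>0$ and uses one bit of the cost:
$$u=\begin{cases}v(t),&J>\varepsilon,\\0,&J\le\varepsilon.\end{cases}\tag{6}$$
The second has a gain $K\ge1$. With $\lambda(s)=\min\{1,\max\{0,2-s/K\}\}$, it is
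$$u=\begin{cases}\lambda(J/c(t))\,v(t),&J>c(t),\\0,&J\le c(t).\end{cases}\tag{7}$$
At the switching level we use the stopping convention: agents that reach it rest, forever in (6) and until the end of the slot in (7). Solutions are then unique. They exist for all time because $|u|\le1$.

The analysis rests on showing that the positions reachable by (3) are dense. By (1), the fields $C(\xi)$ describe the effect of small closed dithers, and we begin with them.

### A. Rigidity of the curvature flows on a fiber

Call a finite dimensional subspace of $L^2(P_x)$ *admissible* if it is invariant under $O(n)$ and under the flows of all $C(\xi)$. Its elements are matrix coefficients of $O(n)$, so they are smooth. Finite sums of admissible spaces are admissible. Let $\mathcal K_x$ be the closure of the union of all admissible spaces.

**Lemma 2.** *Let $Y=P_{x_2}\times\dots\times P_{x_m}$, and let $F\in L^2(P_x\times Y)$ be invariant under the flows of all $\mathbf C(\xi)$. Then the operator $S:L^2(Y)\to L^2(P_x)$ with kernel $F$ has its range in $\mathcal K_x$.*

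*Proof.* The operator $S$ is compact and intertwines the flows on the two spaces. Hence $SS^*$ commutes with the flows on $P_x$. So do its conjugates under $O(n)$, because $O(n)$ permutes these flows. Let $T$ be the average of the conjugates. It is compact and nonnegative, and it commutes with $O(n)$ and with the flows. Its eigenspaces for nonzero eigenvalues are therefore admissible. Nonnegativity gives $\ker T\subset\ker S^*$, so the range of $S$ lies in $(\ker T)^\perp\subset\mathcal K_x$. ∎

**Lemma 3.** *Suppose that for some $0\ne a\in T_xM$ the functions $p\mapsto g(a,pv)$, $v\in\mathbb R^n$, belong to $\mathcal K_x$. Put*
$$\kappa=\frac{\operatorname{Ric}(a,a)}{(n-1)|a|^2}.\tag{8}$$
*Then for every $\xi$, the flows of $C(\xi)$ and $\kappa V(\xi)$ act identically on $\mathcal K_x$.*

*Proof.* The given functions lie in one isotypic component of $L^2(P_x)$ under $O(n)$. This component is finite dimensional, and the projection onto it preserves every admissible space. Hence the functions lie in a single admissible space. It suffices to treat admissible spaces containing them. Restrict such a space to a connected component $Q$ of $P_x$, and call the result $W$.

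Let $\mathsf c(\xi)$ and $\mathsf v(\xi)$ be the operators induced on $W$ by $C(\xi)$ and $V(\xi)$. They are skew symmetric for the $L^2$ product. Let $\mathfrak s$ be their linear span. The map $\mathsf v$ is injective, since $V(\xi)g(a,pv)=g(a,p\xi v)$.

*Step 1: a vanishing bivector field.* Define $\Psi:Q\to W$ by $\psi(p)=\langle\psi,\Psi(p)\rangle$ for all $\psi\in W$. The image $N=\Psi(Q)$ is an orbit of $SO(n)$. It is thus a compact connected submanifold, and it spans $W$. By the definition of $C$,
$$\mathsf c(\xi)\Psi(p)=\mathsf v(\mathcal R_p\xi)\Psi(p).\tag{9}$$
Consequently $\mathfrak s y=T_yN$ for $y\in N$, and each element of $\mathfrak s$ generates isometries of $N$.

Let $\xi_r$ be an orthonormal basis of $\mathfrak{so}(n)$, and put
$$\Theta=\sum_r\mathsf c(\xi_r)\wedge\mathsf v(\xi_r)\in\Lambda^2\mathfrak s .$$
Evaluate bivectors by $(z\wedge z')(y)=zy\wedge z'y\in\Lambda^2W$. Since $\mathcal R_p$ is symmetric, (9) gives $\Theta(y)=0$ for every $y\in N$.

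*Step 2: $\Theta=0$ in $\Lambda^2\mathfrak s$.* Fix $y\in N$ and let $\mathfrak l_y=\{z\in\mathfrak s:zy=0\}$. Choose $z_i\in\mathfrak s$ such that the vectors $E_i=z_iy$ form an orthonormal basis of $T_yN$. Write
$$\Theta=\sum_{i<j}\theta_{ij}\,z_i\wedge z_j+\sum_il_i\wedge z_i+\Theta',\qquad l_i\in\mathfrak l_y,\quad\Theta'\in\Lambda^2\mathfrak l_y .$$
Evaluation at $y$ gives $\theta_{ij}=0$. Differentiating $\Theta(\cdot)=0$ along $N$ at $y$, in the direction $E_j$, gives
$$\sum_il_iE_j\wedge E_i=0.$$

Each $l_i$ preserves $T_yN$, because $e^{tl_i}$ preserves $N$ and fixes $y$. The numbers $\tau_{ijk}=\langle l_iE_j,E_k\rangle$ are therefore symmetric in $i,k$ and skew in $j,k$. As in the uniqueness proof for the Levi-Civita connection,
$$\tau_{ijk}=\tau_{kji}=-\tau_{kij}=-\tau_{jik}=\tau_{jki}=\tau_{ikj}=-\tau_{ijk}.$$
Thus the isometry $e^{tl_i}$ of $N$ fixes $y$ and has identity differential there. It is the identity on the connected manifold $N$, and hence on $W$. So $l_i=0$.

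We have shown that $\Theta\in\Lambda^2\mathfrak l_y$ for all $y\in N$. Every contraction of $\Theta$ with an element of $\mathfrak s^*$ then lies in $\bigcap_y\mathfrak l_y=0$. Hence $\Theta=0$.

*Step 3: conclusion.* The $\mathsf v(\xi_r)$ are linearly independent. By Cartan's lemma, $\Theta=0$ implies $\mathsf c(\xi)=\mathsf v(\rho\xi)$ for a linear map $\rho$ of $\mathfrak{so}(n)$. From (1) we have $[V(\eta),C(\xi)]=C([\eta,\xi])$, so $\rho$ is $SO(n)$-equivariant. Applying $\mathsf c(\xi)=\mathsf v(\rho\xi)$ to the functions $g(a,pv)$ gives
$$(\mathcal R_p\xi-\rho\xi)\,p^{-1}a=0,\qquad p\in Q.\tag{10}$$
The vector $p^{-1}a$ ranges over a whole sphere. Taking its inner product with the first Bianchi identity for $\mathcal R_p$ therefore shows that $\rho$ satisfies this identity too. Thus $\rho$ is an algebraic curvature tensor. By equivariance its sectional curvature is constant, so $\rho$ is a scalar. By (10) this scalar is (8), which depends on neither $W$ nor $Q$. ∎

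### B. First integrals and their averages

Let $U\subset M$ be open and connected.

**Definition 4.** A *first integral over $U$* is a function $F\in L^\infty(P_U^m)$ that is invariant under the diagonal action of $O(n)$ and satisfies $\mathbf B(v)F=0$ in the sense of distributions for all $v$. Its *slices* are the functions
$$(F\chi)(p)=\int F(p,\mathbf q)\chi(\mathbf q)\,d\mathbf q,\qquad\chi\in C_c^\infty(P_U^{m-1}).$$
They form a vector space $\mathcal S(F)$.

For $Z=B(v)$ or $Z=V(\xi)$, integration by parts gives $Z(F\chi)=F(\mathbf Z\chi)$. These fields span $TP$, so all distributional derivatives of a slice are locally bounded. Hence slices are smooth. The space $\mathcal S(F)$ is invariant under the fields $B(v)$ and $V(\xi)$ and under $O(n)$.

**Lemma 4.** *Suppose that $\phi=f\circ\pi$ belongs to $\mathcal S(F)$, and let $U'=\{df\ne0\}$. Then there is a locally constant function $\kappa$ on $U'$ such that*
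$$C(\xi)\psi=\kappa V(\xi)\psi\quad\text{on }P_{U'},\qquad\psi\in\mathcal S(F),\ \xi\in\mathfrak{so}(n).\tag{11}$$

*Proof.* By (1), $\mathbf C(\xi)F=0$, so $F$ is invariant under the flow of $\mathbf C(\xi)$. Write $\mathbf x'=(x_2,\dots,x_m)$. Apply Fubini's theorem to a countable dense set of $\xi$, and use strong continuity of the flows on $L^2$. It follows that for almost every $(x,\mathbf x')$, the restriction of $F$ to the product of the fibers satisfies the hypothesis of Lemma 2. Denote the corresponding operator by $S_{x,\mathbf x'}$. For each $\chi$ and almost every $x$,
$$(F\chi)|_{P_x}=\int S_{x,\mathbf x'}\chi\,d\mathbf x'\in\mathcal K_x.\tag{12}$$

In particular, (12) applies to the slices $B(v)\phi=g(\nabla f,pv)$. Define the smooth function $\kappa$ on $U'$ by (8) with $a=\nabla f$. For each $\psi$, Lemma 3 gives (11) over almost every point of $U'$. By continuity it holds over all of $U'$.

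Suppose that the open set $U''=\{d\kappa\ne0\}$ is nonempty. Let $\xi=e_1\wedge e_2$, and consider the complex slice $\zeta=B(e_1)\phi+iB(e_2)\phi$. By (1), $V(\xi)\zeta=i\zeta$. Hence $C(\xi)\zeta=i\kappa(x)\zeta$ on $P_x$. Since $S_{x,\mathbf x'}^*$ intertwines the flows, $S^*_{x,\mathbf x'}\zeta$ is either zero or an eigenfunction of $\mathbf C(\xi)$ on $P_{x_2}\times\dots\times P_{x_m}$ with eigenvalue $i\kappa(x)$.

For fixed $\mathbf x'$ there are only countably many eigenvalues, because the eigenspaces are orthogonal and $L^2$ is separable. The preimage of a countable set under $\kappa$ is null in $U''$. Thus $S^*_{x,\mathbf x'}\zeta=0$ for almost every $(x,\mathbf x')$ with $x\in U''$. By (12), the slice $\zeta$ is then orthogonal to itself on $P_x$ for almost every $x\in U''$. This contradicts $df\ne0$. ∎

The next lemma connects (11) with holonomy.

**Lemma 5.** *Let $\mathcal S\subset C^\infty(P_U)$ be a vector space invariant under all $B(v)$, on which $C(\xi)=\kappa V(\xi)$ for a constant $\kappa$. Suppose that $D=\bigcap_{\psi\in\mathcal S}\ker d\psi$ has constant rank. If $f\circ\pi\in\mathcal S$, then $df$ vanishes on $H_\kappa(U,x)$ for every $x\in U$.*

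*Proof.* To a tangent vector $Z=B(a)+V(\eta)$ of $P$ assign the endomorphism of $\mathbb R^n\oplus\mathbb R$ given by
$$\omega(Z)(y,s)=(\eta y+sa,\ -\kappa\langle a,y\rangle).$$
In the frame $p$, the derivative $\nabla^\kappa_{pv}$ is $B(v)+\omega(B(v))$. The curvature values of $\nabla^\kappa$ are $\omega(C(v\wedge w)-\kappa V(v\wedge w))$, and they lie in $\omega(D)$.

Let $Z=B(a)+V(\eta)$ be a local section of $D$, where $a$ and $\eta$ are functions. By (1),
$$B(v)\,\omega(Z)+[\omega(B(v)),\omega(Z)]=\omega\big([B(v),Z]+C(v\wedge a)-\kappa V(v\wedge a)\big).$$
The left side is the covariant derivative of $\omega(Z)$. The right side lies in $\omega(D)$, because $[B(v),Z]\psi=B(v)Z\psi-ZB(v)\psi=0$ for $\psi\in\mathcal S$. So $\omega(D)$ is parallel along horizontal curves.

By Theorem 2, every element of $\mathfrak h_\kappa(U,x)$, written in a frame $p\in P_x$, has the form $\omega(Z)$ with $Z=B(a)+V(\eta)\in D_p$. It sends $(0,1)$ to $(pa,0)$, and $df(pa)=Z(f\circ\pi)=0$. ∎

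For a first integral $F$, let $\bar F:U^m\to\mathbb R$ be its average over the $m$ frames.

**Proposition 2.** *Assume one of the following.*

*(a) $M$ is analytic, $\tilde M$ has no Obata function, and $U$ is any connected open set.*

*(b) $M$ is compact, does not have constant positive curvature, and $U=M$.*

*Then $\bar F$ is almost everywhere constant for every first integral $F$ over $U$. Moreover, from almost every state in $P_U^m$, the positions can be steered into every nonempty open subset of $U^m$ by a word along which all agents stay in $U$.*

*Proof.* We first show that every slice of the form $f\circ\pi$ is constant. Suppose that one is not.

In case (a), Lemma 4 gives a nonempty open set on which $df\ne0$ and (11) holds with constant $\kappa$. The rank of $\{d\psi:\psi\in\mathcal S(F)\}$ is lower semicontinuous and $O(n)$-invariant. It is therefore constant over a smaller connected open set $U_1$. By Lemma 5 and Theorem 2,
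$$H_\kappa(M,x)=H_\kappa(U_1,x)\ne T_xM,\qquad x\in U_1.$$
Theorem 1 now gives an Obata function on $\tilde M$, a contradiction.

In case (b), the operator $S:L^2(P^{m-1})\to L^2(P)$ with kernel $F$ is compact. Moreover, $SS^*$ commutes with $O(n)$ and with the flows of all $B(v)$. Project $f\circ\pi$ onto the eigenspaces for nonzero eigenvalues. One of these spaces, say $W$, contains a nonconstant $O(n)$-invariant function, which we again call $f\circ\pi$.

The space $W$ is finite dimensional and invariant under the fields $B$ and $V$, so its elements are smooth. If $\psi_r$ is an orthonormal basis of $W$, then $\sum_r\psi_r(p)\psi_r(q)$ is a first integral for two agents whose space of slices is $W$. By Lemma 4, there is a constant $\kappa$ such that all the functions
$$C(\xi)\psi-\kappa V(\xi)\psi,\qquad\psi\in W,$$
vanish over some nonempty open set $U_1$. By (1), these functions belong to $W$.

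The subspace of $W$ that vanishes over $U_1$ is invariant under each $B(v)$. Being finite dimensional, it is invariant under the corresponding flows. Every frame is moved into $P_{U_1}$ by one of these flows, so this subspace is zero. Thus $C(\xi)=\kappa V(\xi)$ on $W$ everywhere.

Let $\mathsf b_i$ and $\mathsf v$ be the skew symmetric operators on $W$ induced by $B(e_i)$ and $V(e_1\wedge e_2)$. They satisfy $[\mathsf b_1,\mathsf b_2]=-\kappa\mathsf v$ and $[\mathsf v,\mathsf b_1]=-\mathsf b_2$. The identity $\operatorname{tr}(\mathsf v[\mathsf b_1,\mathsf b_2])=\operatorname{tr}([\mathsf v,\mathsf b_1]\mathsf b_2)$ gives
$$\kappa\operatorname{tr}\mathsf v^2=\operatorname{tr}\mathsf b_2^2 .$$
The right side is negative because $\mathsf b_2(f\circ\pi)\ne0$. Hence $\kappa>0$.

The distribution $\bigcap_{\psi\in W}\ker d\psi$ is invariant under $O(n)$ and the flows of the $B(v)$. These together act transitively on $P$, so it has constant rank. Lemma 5 and Theorem 1 show that $\tilde M$ is a round sphere, a contradiction.

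In either case, take $\chi$ to depend only on positions. Then $F\chi$ is $O(n)$-invariant and equals $\int\bar F(x,\mathbf x')\chi(\mathbf x')\,d\mathbf x'$. It is constant by what we have proved, so $\bar F$ does not depend on $x_1$. Permuting the agents shows that $\bar F$ is almost everywhere constant.

Finally, let $A\subset U^m$ be open and nonempty. Let $\Sigma$ be the open set of states from which a word steers the positions into $A$ without leaving $U$. Words can be reversed, so $\Sigma$ is invariant under the local flows of the $\mathbf B(v)$ in $P_U^m$. It is also invariant under the diagonal action of $O(n)$. Hence $F=1-\mathbf 1_\Sigma$ is a first integral. Its average vanishes on $A$, so $F=0$ almost everywhere. Letting $A$ run through a countable base completes the proof. ∎

### C. Convergence of the closed loop systems

**Theorem 3.** *Let $M$ be a smooth compact connected Riemannian manifold of dimension $n\ge2$, and let Assumption 1 hold.*

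1. *If $M$ does not have constant positive sectional curvature, then for every $m$, almost every initial state and every $\varepsilon>0$, the law (6) brings the agents to rest in finite time with $J\le\varepsilon$.*
2. *If $M$ has constant positive sectional curvature and $m\ge n+2$, then for almost every initial state, $J$ has a positive lower bound over all common inputs and all times.*

*Proof.* By Proposition 2(b), from almost every state the positions reachable by words are dense in $M^m$. By continuity, some rational word $\sigma_i$ reaches the nonempty open set $\{J<\varepsilon\}$. Until the agents stop, every slot returns them to their initial state. They therefore stop no later than slot $i$.

In the second case $\tilde M$ is a round sphere and the fundamental group is finite, so Proposition 1 applies. ∎

**Remark 1.** In the first case of Theorem 3, a single common random dither makes the positions independent in time average. Let the input on successive unit intervals be independent and uniform in the unit ball. Normalize the volume, and let $h$ be continuous on $M^m$. By the random ergodic theorem [20], for almost every initial state and dither, the averages of $h(\mathbf x(k))$ converge to the conditional expectation $F$ of $h$ on the sets invariant under all words. This $F$ is a first integral. Since $\bar F$ is constant,
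$$\int F^2=\int Fh=\int\bar Fh=\Big(\int F\Big)^2.$$
Thus $F=\int h$, and the positions equidistribute in $M^m$.

We now come to the main result.

**Theorem 4.** *Let $M$ be a complete connected real analytic Riemannian manifold of dimension $n\ge2$, and let Assumption 1 hold.*

1. *Suppose that $\tilde M$ has no Obata function. For every $m$ and every $K\ge18\beta/\alpha$, the law (7) gives $J(\mathbf x(t))\to0$ from almost every initial state. From every initial state it gives $J(\mathbf x(t))\le2KJ(\mathbf x(0))$ for all $t\ge0$.*
2. *Suppose that $\tilde M$ has an Obata function, $i(M)>0$ and $m\ge n+2$. Then for almost every initial state, no common input gives $J(\mathbf x(t))\to0$.*

*Proof.* The second statement follows from Proposition 1. We prove the first.

*Behavior during one slot.* Consider the Lipschitz law $u=\lambda(J/c_i)v(t)$, without the stopping rule. The dither is odd about the midpoint of the slot. By uniqueness of solutions, the second half of the motion retraces the first. Moreover, all states with $J\ge2Kc_i$ are equilibria.

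Under (7), slot $i$ therefore has two possible outcomes. Either the final state equals the initial state, or the cost starts above $c_i$ and ends at $c_i$. Let $y_i$ be the cost at the start of slot $i$. The sequence $y_i$ is nonincreasing. If $y_i\le c_i$, the agents do not move. Otherwise $J\le\max\{y_i,2Kc_i\}$ during the slot. In both cases
$$J\le2Ky_i\quad\text{throughout slot }i.\tag{13}$$
This proves the stated bound. It remains to show that $y_i\to0$.

*The exceptional set.* Let $\mathcal U$ be the family of open metric balls with rational radii and centers in a fixed countable dense set. These balls are connected. For $U\in\mathcal U$, let $N_U\subset P_U^m$ be the set of states for which the steering conclusion of Proposition 2(a) fails. It is null, and it is invariant under words along which the agents stay in $U$. We take the initial state $\mathbf p$ outside the null set
$$\bigcup_{U\in\mathcal U}\ \bigcup_{\sigma\text{ rational}}\Phi_\sigma^{-1}(N_U).$$

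We claim that $\Phi_\sigma\mathbf p\notin N_U$ for every word $\sigma$, rational or not. Suppose that $\mathbf q=\Phi_\sigma\mathbf p\in N_U$. By Theorem 2, the states reachable from $\mathbf q$ within $U$ form a neighborhood of $\mathbf q$ in its orbit. The map $\sigma'\mapsto\Phi_{\sigma'}\mathbf p$ is continuous into the orbit with its manifold topology. So $\Phi_{\sigma'}\mathbf p\in N_U$ for a rational word $\sigma'$ near $\sigma$, contrary to the choice of $\mathbf p$.

The factor $\lambda$ and the stopping rule only shorten the entries of a word. Hence the closed loop trajectory from $\mathbf p$ avoids every $N_U$.

*Convergence.* Suppose that $\lim y_i>0$. Each slot that changes the state lowers the cost to a power of $2$, so only finitely many slots do so. From some time on, all slots then start at the same state $\mathbf q$, with positions $\mathbf x$. Let $c$ be the power of $2$ with $c<J(\mathbf x)\le2c$.

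Choose $U\in\mathcal U$ that contains all the $x_j$ and has radius less than $\frac32\delta(\mathbf x)$. On $U^m$,
$$J\le9\beta\,\delta(\mathbf x)^2\le9\frac\beta\alpha J(\mathbf x)\le Kc .$$
Since $\mathbf q\notin N_U$, some word steers $\mathbf q$ within $U$ to the nonempty open set $U^m\cap\{J<c\}$. By continuity it can be chosen rational; call it $\sigma$.

The pair $(\sigma,c)$ occurs in a later slot. Along this word $\lambda=1$, so the agents follow it until $J=c$, and then rest. This changes the state, a contradiction. Thus $y_i\to0$, and (13) gives $J\to0$. ∎

**Remark 2.** By (4), the gain $K=9\bar m^3$ works for the graph cost with any number $m\le\bar m$ of agents. One function $u(t,J)$ thus serves every connected graph on at most $\bar m$ vertices and every $n$-dimensional manifold covered by the first part of Theorem 4.

**Remark 3.** By Lemma 1, compact analytic manifolds fall into three classes for $m\ge n+2$ agents and almost every initial state.

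* With constant positive curvature, the agents cannot be brought arbitrarily close.
* With constant negative curvature, or a Euclidean factor in $\tilde M$, every accuracy can be reached but $J\to0$ is impossible.
* In all other cases, the law (7) gives $J\to0$.

## V. Example on $SO(3)$

Left invariant metrics on Lie groups are complete and analytic, and they have positive injectivity radius. Theorem 4 and Lemma 1 therefore apply to all of them in dimension at least two.

Give $SO(3)$ the kinetic energy metric $\langle I\Omega,\Omega\rangle$, where $\Omega$ is the body angular velocity and $I$ is positive definite. For a connected graph, let
$$J=\tfrac12\sum_{(i,j)\in\mathcal E}\operatorname{tr}\big((g_i-g_j)^T(g_i-g_j)\big).$$
The Frobenius distance is bi-Lipschitz equivalent to $d$, so Assumption 1 holds.

The universal cover is compact and so has no Euclidean factor. By Milnor's formula [21], the principal Ricci curvatures are a common positive multiple of $\mu_2\mu_3$, $\mu_1\mu_3$ and $\mu_1\mu_2$. Here $\mu_k=\frac12\operatorname{tr}I-I_k$, and the $I_k$ are the eigenvalues of $I$. Constant curvature on $S^3$ must be positive, so it occurs exactly when $I$ is scalar.

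Consequently, if $I$ is not scalar, the law (7) with large enough $K$ synchronizes any number of identical agents from almost every initial state. If $I$ is scalar, which is the bi-invariant case, five or more agents cannot even be brought arbitrarily close, for almost every initial state.

## VI. Example on $SE(3)$

Write elements of $SE(3)$ as pairs $(A,r)$ with $A\in SO(3)$ and $r\in\mathbb R^3$. Consider the left invariant metric
$$\langle I\Omega,\Omega\rangle+\langle LA^T\dot r,A^T\dot r\rangle,$$
with $I$ and $L$ positive definite. Metrics of this form describe the kinetic energy of an ellipsoid in an ideal fluid. As in [1], add $\frac12\sum_{(i,j)\in\mathcal E}|r_i-r_j|^2$ to the rotational cost of Section V. All left invariant metrics are bi-Lipschitz equivalent, so Assumption 1 holds.

The universal cover $S^3\times\mathbb R^3$ is diffeomorphic to neither $S^6$ nor $\mathbb R^6$, so the curvature is not constant. Suppose that there is a Euclidean factor, and hence a nonconstant $f$ with $\operatorname{Hess}f=0$. Each set $\{r=r_0\}$ is compact. It is totally geodesic, being the fixed set of the isometry $r\mapsto2r_0-r$. Thus $f$ is constant on it, so $f=f(r)$. With $f'$ the Euclidean gradient, the quantity
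$$|df|^2=\langle L^{-1}A^Tf'(r),A^Tf'(r)\rangle$$
must be a nonzero constant as $A$ varies. This forces $L$ to be scalar.

If $L$ is not scalar, the law (7) with large enough $K$ therefore synchronizes the attitudes and positions of any number of identical agents from almost every initial state. If $L$ is scalar, the metric is a product with $\mathbb R^3$. The fundamental group is finite, so by Proposition 1, eight or more agents cannot be brought arbitrarily close, for almost every initial state.
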